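# Imitating Model Predictive Control of Damped Linear Plants with Controllers of Size Polylogarithmic in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Imitating a Model Predictive Controller (MPC) is worthwhile only if a small controller can do its job. Known general constructions grow at least linearly with the horizon $T$ or exponentially with the dimension. We show that $\log T$ can replace $T$ for controllable, time-invariant linear plants with positive definite quadratic costs and compact polytopic state and input constraints, provided the plant satisfies a damping condition. The condition admits integrators, unstable modes and arbitrarily slow modes. It penalizes lightly damped oscillations.

Our controller solves a quadratic program with $O(\log^3 T)$ stages. The hidden factor is polynomial in the dimension, the damping parameter, an aspect ratio of the constraints and $1/\epsilon$, and polylogarithmic in the conditioning. Started at $x$, the controller satisfies every constraint forever and costs no more than the optimal horizon-$T$ plan steering $(1+\epsilon)x$ to the origin, whenever that plan exists. For rational data, a ReLU network of size polylogarithmic in $T$ has the same guarantee. Without damping, no quadratic program this small can approximate the optimal value in the same sense unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.

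## 1 Introduction

Imitation learning offers a way to move the cost of optimal control offline: an expensive expert supplies demonstrations, and a cheap policy is fitted to them. MPC is a natural expert, since it solves a program with $T$ stages at every step and its explicit form can be too large to store [1]. Pfrommer et al. [2] showed that a log-barrier makes linear MPC smooth enough for the guarantees of Taylor series imitation learning [3]. Those guarantees assume that the learner finds an accurate policy. They leave open how large that policy must be.

In this paper we ask whether its size must grow with the horizon. Long horizons arise from weak actuators, wide operating ranges, and plants that combine fast and slow modes. The horizon needed can be exponential in the number of bits describing the problem.

Existing bounds on network size depend on the number of affine pieces [4], on approximation of general Lipschitz functions of the state [5], or on unrolling a solver for the full program [6, 7]. Another line of work shrinks the program itself. Move blocking [8] holds inputs constant and needs extra measures to retain recursive feasibility. Grids that coarsen along the horizon have been justified through exponential decay of sensitivity [9, 10]. Shift-invariant bases, such as Laguerre functions, retain recursive feasibility and stability [11, 12]. To our knowledge, none of these approaches has given a constrained controller whose size is both polynomial in the dimension and polylogarithmic in the plant's time scales.

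**Our Contributions.** We study *long-step MPC*, which predicts with forward Euler steps of increasing length. Let $V_T$ be the optimal cost of reaching the origin in $T$ steps, and let $V_\infty$ be the infinite-horizon optimum.

We first show (Lemma 4.2) that long-step MPC is recursively feasible and drives the state to the origin, for every plant and every choice of steps. Its optimal value $\widehat V$ bounds its true closed-loop cost, although its prediction model is inexact.

Our main result (Theorem 4.3) concerns plants that satisfy Assumptions 2.1 and 2.2 and are $\Lambda$-damped (Definition 3.2). For them,
$$V_\infty(x)\ \le\ \text{closed-loop cost from }x\ \le\ \widehat V(x)\ \le\ V_T((1+\epsilon)x)\qquad\text{for all }x, \tag{1.1}$$
with a number of stages cubic in $\log T$. No decay rate or constraint qualification is assumed. For the double integrator of [2], one may take $\Lambda=6$ for all box constraints and all diagonal weights.

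We then obtain the closed-loop guarantee for a barrier MPC with polylogarithmically many barrier terms (Corollary 4.5) and, for rational data, for a ReLU network of polylogarithmic size (Theorem 4.6). Corollary 4.7 bounds their distance from the trajectory of the original MPC. Conversely, order $\log T$ stages are necessary (Example 4.4), and damping cannot be dropped from (1.1) unless $\mathsf{NP}\subseteq\mathsf{P/poly}$ (Proposition 3.1).

The main technical component is a smoothing of trajectories *in time*. We average a trajectory over windows that widen as time passes, and use damping to restore the dynamics at little cost.

## 2 Problem Setup and Background

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\mathcal B(r)$ for the origin-centered ball of radius $r$. Constants in $O(\cdot)$ are absolute from here on. We consider
$$x_{t+1}=Ax_t+Bu_t,\qquad z_t:=(x_t,u_t)\in\mathcal K\subset\mathbb R^{d},\qquad d=d_x+d_u, \tag{2.1}$$
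with a quadratic stage cost $\ell$. Both the cost and the constraints are expressed through linear outputs of $z$, which we call *channels*.

**Assumption 2.1.** There are finite sets of matrices $\mathcal C_0,\mathcal C_1$ such that
$$\ell(z)=\sum_{C\in\mathcal C_0}\|Cz\|^2,\qquad \mathcal K=\{z: Cz\in\mathcal Y_C\text{ for all }C\in\mathcal C_1\},$$
where each $\mathcal Y_C$ is a polytope with $\mathcal B(1)\subseteq\mathcal Y_C\subseteq\mathcal B(\rho)$.

A symmetric box, with one channel per coordinate, has $\rho=1$ whatever its side lengths. We also write $\mathcal K=\{z:\gamma(z)\le1\}$, where $\gamma(z)=\max_{i\le n_c}g_i^\top z$.

**Assumption 2.2.** There is $\Gamma\ge2$ such that:

1. $A$, $B$ and every channel have norm at most $\Gamma$, $\mathcal K\subseteq\mathcal B(\Gamma)$, and $\Gamma^{-1}\|z\|^2\le\ell(z)\le\Gamma\|z\|^2$.
2. Ignoring constraints, each $x$ can be reached from $0$, and can be steered to $0$, by $d_x$-step trajectories with $\sum_t\|z_t\|^2\le\Gamma^2\|x\|^2$.

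Such a $\Gamma$ exists whenever $(A,B)$ is controllable, $\ell$ is positive definite and $\mathcal K$ is compact. Only its logarithm enters our size bounds. Note that $\mathcal B(1/\Gamma)\subseteq\mathcal K$, so $\|g_i\|\le\Gamma$.

### 2.1 The MPC Expert

The horizon-$T$ problem is
$$V_T(x):=\min\Big\{\sum_{t=0}^{T-1}\ell(z_t)\ :\ \text{(2.1) holds for }t<T,\ x_0=x,\ x_T=0\Big\}, \tag{2.2}$$
with value $\infty$ if it is infeasible. The policy $\pi_{\rm mpc}$ applies its first optimal input. The function $V_T$ is convex, and its finite values are at most $\bar V:=T\Gamma^3$.

Let $V_\infty(x)$ be the infimal cost of an infinite trajectory of (2.1) from $x$. For a policy $\pi$, let $J^\pi(x)$ be its total closed-loop cost, set to $\infty$ if it ever violates a constraint or is undefined. Thus $V_\infty\le J^\pi$ for every $\pi$.

## 3 Motivating Damping: What Makes a Long Horizon Hard

### 3.1 An Obstruction from Oscillation

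Undamped oscillators can pass through exponentially many configurations. The following proposition adapts the Chinese remainder encoding of [13, 14] to our setting.

**Proposition 3.1.** For each $n\ge3$ there are a rational problem satisfying Assumptions 2.1 and 2.2 with $\rho=1$, a horizon $T$, and an $\epsilon>0$, with the following properties. The bit length, $\log\Gamma$, $\log T$ and $1/\epsilon$ are polynomial in $n$. Every 3-CNF formula on $n$ variables maps in polynomial time to a state $x$ such that $V_\infty(x)=\infty$ if the formula is satisfiable, and $V_T((1+\epsilon)x)<\infty$ otherwise.

*Proof.* Let $p_1,\dots,p_n$ be the first $n$ primes. Time $t$ encodes the assignment in which variable $i$ is true iff $p_i$ divides $t$. Every assignment occurs before time $\prod_i p_i$.

Let $A$ be a direct sum of cyclic shifts, one of length $p_ip_jp_k$ for each triple of variables. Let $B=I$ and $\ell(z)=\|z\|^2$, and let $y$ be the sum of the first coordinates of the cycles. Set $\epsilon=1/(16n^3)$ and $T=2d_x\epsilon^{-1}\prod_i p_i$. The constraints are
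$$|y|\le1,\qquad \|x\|_\infty\le1,\qquad \|u\|_\infty\le1/T.$$

Take a formula with $q\le8n^3$ clauses, each on three distinct variables. Load each cycle so that, without input, its first coordinate at time $t$ is the number of satisfied clauses on its triple, divided by $q-\frac12$.

If the formula is satisfiable, the unforced output reaches $q/(q-\frac12)\ge1+\epsilon$ before time $\prod_ip_i$. Inputs change this output by at most $\epsilon/2$, so $V_\infty(x)=\infty$.

Otherwise the unforced output stays in $[0,1-\epsilon]$. Hence all unforced outputs and all entries of $\bar x=(1+\epsilon)x$ lie in $[0,1]$. The trajectory $x_t=(1-t/T)A^t\bar x$, $u_t=-A^{t+1}\bar x/T$ is then feasible for (2.2). ∎

Testing whether $\widehat V(x)$ is finite therefore decides satisfiability for any $\widehat V$ obeying (1.1). A convex quadratic program of polynomial bit length, with constraints affine in $x$, cannot have such a value function unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.

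### 3.2 The Damping Condition

We use the standard polynomial description of trajectories [15]. A *parametrization* is a $d\times d_u$ polynomial matrix $Z(\lambda)$ of degree at most $d_x$ such that
$$[\lambda I-A,\ -B]\,Z(\lambda)=0 \tag{3.1}$$
and $Z(\lambda)$ has full column rank whenever $|\lambda|=1$ and $\lambda\ne1$. By controllability, its columns span the kernel in (3.1) at those points. If $A$ has no eigenvalue on the unit circle other than $1$, one choice is
$$Z(\lambda)=\begin{bmatrix}\operatorname{adj}(\lambda I-A)B\\ \det(\lambda I-A)I\end{bmatrix}. \tag{3.2}$$

**Definition 3.2.** The plant is *$\Lambda$-damped*, for $\Lambda\ge1$, if it has a parametrization such that, for every channel $C$ and every $v\in\mathbb C^{d_u}$,
$$\|CZ(\mu)v\|\le2\|CZ(\lambda)v\|\qquad\text{whenever }|\lambda|=1,\ \mu\in\mathbb C,\ |\mu-\lambda|\le\frac{|\lambda-1|}{\Lambda}.$$

In words, changing a frequency by a fraction $1/\Lambda$ of itself at most doubles the response. Rescaling a channel does not affect the condition.

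For $\zeta\in(0,1]$, say that $a\in\mathbb C$ has *damping at least $\zeta$* if $\big||a|-1\big|\ge\zeta|a-1|$. This is a discrete analogue of the damping ratio. Every real $a\ge0$ qualifies with $\zeta=1$, including $a=1$ and $a>1$.

**Lemma 3.3.** The plant is $\Lambda$-damped in each of the following cases.

1. There is one input, and the eigenvalues of $A$ and the roots of all nonzero entries of all $CZ$, with $Z$ from (3.2), have damping at least $\zeta$. Here $\Lambda=3d_x/\zeta$.
2. Each channel depends only on $u$ or has the form $z\mapsto Sx$ with $S$ invertible. For some $\beta\ge1$, each such $S$ satisfies $|\lambda-1|\,\|S(\lambda I-A)^{-1}S^{-1}\|\le\beta$ for all $|\lambda|=1$, $\lambda\neq1$. Here $\Lambda=4d_x\beta$.

*Proof.* In the first case, every root $a$ satisfies $|\lambda-a|\ge\zeta|a-1|$, and hence $|\lambda-1|\le2|\lambda-a|/\zeta$. It follows that $|\mu-a|\le(1+\frac{2}{\zeta\Lambda})|\lambda-a|$. Multiplying over at most $d_x$ roots gives a factor of at most $e^{2/3}<2$ for each entry.

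In the second case, every eigenvalue satisfies $|\lambda-1|\le\beta|\lambda-a|$, so the determinant in (3.2) grows by a factor of at most $e^{1/4}$. By the Neumann series, $\|S(\mu I-A)^{-1}Bv\|\le\frac43\|S(\lambda I-A)^{-1}Bv\|$. Finally, $\frac43e^{1/4}<2$. ∎

The double integrator of [2] has $Z=(1,\lambda-1,(\lambda-1)^2)^\top$, so coordinate channels give $\Lambda=6$. The second case is a resolvent condition of Ritt type. It holds with $\beta=2$, for any $B$, when $A$ is symmetric positive semidefinite and each $S$ is a multiple of the identity.

## 4 Our Approach to Compression: Long-Step MPC

Fix integer steps $n_0,\dots,n_{N-1}\ge1$, and let $t_j=\sum_{i<j}n_i$.

**Problem 4.1 (Long-Step MPC).** A *plan* from $x$ is a sequence $z_j=(x_j,u_j)$ with
$$x_0=x,\qquad x_{j+1}=x_j+n_j(Ax_j+Bu_j-x_j)\quad(j<N),\qquad x_N=0. \tag{4.1}$$
Let $\widehat V(x)$ be the minimum of $\sum_{j<N}n_j\ell(z_j)$ over plans with all $z_j\in\mathcal K$. The policy $\pi_{\rm ls}$ applies the optimal $u_0$ for one step of the true plant and then solves again.

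The *dyadic grid* with parameters $(m,L)$ begins with $m$ unit steps. It continues with $m$ steps of length $2^i$ for each $i=0,\dots,L-1$, and ends with $d_x$ unit steps. Thus $N=m(L+1)+d_x$.

### 4.1 Feasibility and Stability of Long-Step MPC

Set $n_j=1$ for $j\ge N$, and define an operator on sequences by
$$(Pz)_j=\Big(1-\frac1{n_j}\Big)z_j+\frac1{n_j}z_{j+1}.$$
The recursion in (4.1) is exactly $Px=Ax+Bu$. The operator $P$ describes a random clock that leaves stage $j$ with probability $1/n_j$ at each time step. Random clocks of this kind appear in [16], and the use of a single Euler step to certify invariance is classical [17].

**Lemma 4.2.** Let $f=\ell+h$, where $h:\mathbb R^d\to[0,\infty]$ is closed and convex with $h(0)=0$. Let $U(x)$ be the minimum of $\sum_jn_jf(z_j)$ over all plans from $x$, and let $\pi(x)$ be the first optimal input. If $U(x)<\infty$, then
$$f(x,\pi(x))+U(Ax+B\pi(x))\le U(x).$$
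In particular, $J^{\pi_{\rm ls}}\le\widehat V$ and $J^{\pi_{\rm mpc}}\le V_T$.

*Proof.* Extend the optimal plan by zeros and put $z'=Pz$. Since $P$ acts only on the stage index, $Px'=Ax'+Bu'$. Also $x'_0=Ax_0+Bu_0$, and $z'_j=0$ for $j\ge N$. So $z'$ is a plan from the true successor state. By convexity,
$$\sum_jn_jf(z'_j)\le\sum_j\big[(n_j-1)f(z_j)+f(z_{j+1})\big]=U(x)-f(z_0).$$
For the last claims, take $h$ to be the indicator of $\mathcal K$ and sum along the closed loop. Ordinary MPC is the case of unit steps. ∎

A finite closed-loop cost means that the constraints hold at every time and that $x_t\to0$.

### 4.2 Main Result: Error Bound for Long-Step MPC

It remains to show that a short grid admits good plans. Sampling a true trajectory does not satisfy (4.1), and integrating (4.1) forward can be very unstable. We therefore construct the plan in the frequency domain, using two lemmas from Appendix A.

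**Theorem 4.3.** Let Assumptions 2.1 and 2.2 hold, and let the plant be $\Lambda$-damped. For every $T\ge1$ and $\epsilon\in(0,1]$, there is an explicit dyadic grid with
$$N=O\!\left(d^2\Big(\frac{\Lambda\rho}{\epsilon}\Big)^{8}\log^3\frac{dT\Gamma\Lambda\rho}{\epsilon}\right)$$
stages such that, for all $x$,
$$V_\infty(x)\le J^{\pi_{\rm ls}}(x)\le\widehat V(x)\le V_T((1+\epsilon)x).$$

*Proof.* By Lemma 4.2, only the last inequality needs proof. Let $\bar x=(1+\epsilon)x$ and suppose $V:=V_T(\bar x)<\infty$. We construct a plan from $\bar x$ that lies in $(1+\epsilon)\mathcal K$ and costs at most $(1+\epsilon)^2V$. Dividing it by $1+\epsilon$ proves the theorem.

For large absolute constants $c_1,c_2$, set
$$\alpha=\frac{\epsilon}{c_1\rho},\qquad H=\frac\Lambda\alpha,\qquad L=\lceil c_2\log_2(dT\Gamma H)\rceil .$$
Let $X$ and $m$ be the least powers of two with
$$X\ge c_2\Big(\frac{dH^2}{\alpha}+LH\Big),\qquad m\ge\frac{c_2HX^2}{\alpha}.$$
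The grid $(m,L)$ has the stated size. With $\delta=X^2/m+dH/X$ and $\Theta=2dT\Gamma^4$, a large $c_2$ ensures
$$H\delta\le\alpha,\qquad \sqrt X\,2^{-L}\Theta\le\alpha. \tag{4.2}$$
The implied constants below do not depend on $c_1$ or $c_2$.

**Step 1: A two-sided trajectory.** Let $z$ solve (2.2) from $\bar x$. On times $-d_x,\dots,-1$, prepend the trajectory from $0$ to $\bar x$ given by Assumption 2.2, and extend by zeros in both directions. The result obeys the dynamics at all times and the constraints at all times $t\ge0$.

Let $S=\sum_t\|z_t\|$. Assumption 2.2 gives both $S\le T\Gamma+\sqrt d\,\Gamma^2$ and $S\le(\sqrt T+\sqrt d\,\Gamma)\sqrt{\Gamma V}$. Hence
$$\Gamma^2S\le\Theta\min\{1,\sqrt V\}. \tag{4.3}$$

Write $\lambda=e^{\mathrm i\omega}$ and $\hat z(\omega)=\sum_tz_t\lambda^{-t}$. The dynamics give $[\lambda I-A,-B]\hat z=0$. Therefore $\hat z=Z(\lambda)\xi(\omega)$ for a function $\xi$ that is continuous on $[-\pi,\pi]\setminus\{0\}$.

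**Step 2: A cutoff that narrows with time.** Let $J=m(L+1)$, so that $t_J=m2^L=X2^{L'}$ for an integer $L'\ge L$. Split $[X,t_J)$ into *epochs* $I_l=[X2^l,X2^{l+1})$, $0\le l<L'$. In epoch $l$, all steps equal $n=\max\{1,X2^l/m\}$, and there are at least $X\ge4d$ stages.

Let $\theta$ be the indicator of $(-\infty,\frac32]$ convolved with $d$ centered uniform densities of width $1/(2d)$. It decreases from $1$ to $0$ on $[\frac54,\frac74]$, and $|\theta^{(k)}|\le(4d)^k$ for $k\le d_x$. The weights
$$w_0(t)=\theta\Big(\frac tX\Big),\qquad w_l(t)=\theta\Big(\frac t{X2^l}\Big)-\theta\Big(\frac t{X2^{l-1}}\Big)\quad(l\ge1)$$
are nonnegative and sum to one for $t\ge0$.

Take the cutoffs $\varphi_l$ of Lemma A.2, and put $\psi_l=\varphi_l-\varphi_{l+1}$ and $\chi_t=\sum_lw_l(t)\varphi_l$. Then $\chi_t=1$ for $t<X$, and
$$\chi_t=\varphi_{l+1}+\theta\big(t/(X2^l)\big)\psi_l\qquad(t\in I_l).$$

**Step 3: An exact solution of the long-step recursion.** Let $e_j=\prod_{i<j}(1+n_i(\lambda-1))$. For any scalar sequence $f$, direct calculation gives
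$$[(P-\lambda)(ef)]_j=\frac{e_{j+1}}{n_j}(f_{j+1}-f_j). \tag{4.4}$$
With $(e\chi)_j=e_j\chi_{t_j}$, define
$$\tilde z_j=\frac1{2\pi}\int_{-\pi}^{\pi}[Z(P)(e\chi)]_j\,\xi\,d\omega\qquad(j\le J).$$
Expand $Z(P)=\sum_{k=0}^{d_x}Z^{(k)}(\lambda)(P-\lambda)^k/k!$. If stages $j,\dots,j+d_x$ lie in one epoch $I_l$, iterating (4.4) gives
$$\tilde z_j=\frac1{2\pi}\int_{-\pi}^\pi\Big(e_j\chi_{t_j}\hat z+\psi_l\sum_{k=1}^{d_x}c_{jk}\,e_{j+k}\frac{Z^{(k)}(\lambda)}{k!}\xi\Big)d\omega. \tag{4.5}$$
Here $c_{jk}$ is $n^{-k}$ times the $k$th forward difference of $j\mapsto\theta(t_j/(X2^l))$, so $|c_{jk}|\le(4d/(X2^l))^k$.

For every other $j\le J$, the cutoff is the same at stages $j,\dots,j+d_x$, because it changes only in the middle half of an epoch. Then (4.5) holds with the sum absent. All integrals converge, since $\psi_l$ vanishes near $\omega=0$.

Substituting $P$ into the polynomial identity (3.1) shows that $(P\tilde x)_j=A\tilde x_j+B\tilde u_j$ for $j<J$. For $j<X$ we have $e_j=\lambda^j$, so $\tilde z_j=z_j$. In particular, $\tilde x_0=\bar x$.

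**Step 4: Each channel is nearly averaged.** Fix a channel $C$. Let $y_t=Cz_t$, and let $\tilde y_t=C\tilde z_j$ for integers $t\in[t_j,t_{j+1})$. Lemma A.1 gives matrices $F_k$ with $CZ^{(k)}\xi/k!=F_k\hat y$. For $t\in I_l$, equation (4.5) thus becomes
$$\tilde y_t=\sum_s\big(\check\chi_t(t-s)I+\check r_t(t-s)\big)y_s, \tag{4.6}$$
where $\check g(s)=\frac1{2\pi}\int_{-\pi}^{\pi} g(\omega)e^{\mathrm i\omega s}d\omega$ and
$$r_t=(\lambda^{-t}e_j-1)\chi_{t_j}I+(\chi_{t_j}-\chi_t)I+\psi_l\sum_{k=1}^{d_x}c_{jk}\lambda^{-t}e_{j+k}F_k .$$
Each term is a cutoff times a holomorphic factor. We bound these factors on complex discs of radius $2^{-l}/(256H)$ about the points of the corresponding support. On these discs $|\omega|\le5\cdot2^{-l}$.

*First term.* If $n=1$, then $e_j=\lambda^t$ and the term vanishes. Otherwise $n|\omega|\le5X/m$, and for $i<j$,
$$1+n_i(\lambda-1)=\exp\big(\mathrm in_i\omega+O(n_i^2|\omega|^2)\big).$$
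Since $\sum_{i<j}n_i^2\le nt_j\le2X^24^l/m$ and $0\le t-t_j<n$, we get
$$|\lambda^{-t}e_j-1|=O(X^2/m). \tag{4.7}$$
In both cases, $|1+n(\lambda-1)|\le2$.

*Second term.* This is $\psi_l$ times a constant of size at most $4dn/(X2^l)\le4d/X$.

*Third term.* On the support of $\psi_l$ we have $|\omega|\ge\alpha2^{-l}/4$. Lemma A.1 therefore gives $\|F_k\|\le(128H2^l)^k$ on the discs. The sum has norm $O\big(\sum_{k\ge1}(1024\,dH/X)^k\big)=O(dH/X)$.

All three factors are $O(\delta)$. With the envelope $E_l$ of Lemma A.2, it follows that
$$|\check\chi_t(s)|=O(E_l(s)),\qquad\|\check r_t(s)\|=O(\delta E_l(s)). \tag{4.8}$$

**Step 5: Row and column sums.** For $t\in I_l$, let $K(t,s)$ be the kernel in (4.6), set to zero when $|t-s|>X2^l/4$. For $0\le t<X$, let it be the identity kernel. On the discarded range, $E_l(t-s)\le2^{-l-L}$, because $X\ge c_2LH$. Thus
$$\tilde y_t=\sum_sK(t,s)y_s+\varepsilon_t,\qquad\|\varepsilon_t\|=O(2^{-l-L})\sum_s\|y_s\|, \tag{4.9}$$
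with $\varepsilon_t=0$ for $t<X$.

The rows of epoch $l$ involve only $s\in[\frac34X2^l,\frac94X2^l]$. So $K$ uses no negative times, and each column meets at most two epochs.

By (4.2), (4.8) and (A.1), the part of $K$ coming from $r_t$ has row and column sums of norms $O(H\delta)=O(\alpha)$.

The part coming from $\chi_t$ is real. By Lemma A.2(2), each of its rows has absolute sum at most $1+\alpha$ and negative mass at most $\alpha$. At most four cutoffs $\varphi_l$ contribute to a column $s$. Since $w_l$ is $O(d/(X2^l))$-Lipschitz, (A.1) bounds each contribution by
$$\sum_{t\ge0}w_l(t)|\check\varphi_l(t-s)|\le(1+\alpha)w_l(s)+O(dH^2/X).$$
The weights sum to one. Hence all row and column sums of $\|K(t,s)\|$ are at most $1+O(\alpha)$.

**Step 6: Constraints, cost and termination.** Replace $\tilde z$ by its real part. This preserves the recursion and does not enlarge any error term.

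For a constraint channel, $y_s\in\mathcal Y_C\subseteq\mathcal B(\rho)$ for all $s\ge0$. The positive weights from $\chi_t$ therefore contribute a point of $(1+\alpha)\mathcal Y_C$ to (4.9). The negative weights and the part from $r_t$ contribute a vector of norm $O(\alpha\rho)$. Also $\|\varepsilon_t\|=O(\alpha)$, by (4.2) and (4.3). Since $\mathcal B(1)\subseteq\mathcal Y_C$, we conclude that
$$\tilde z_j\in(1+O(\alpha\rho))\mathcal K\qquad(j<J).$$

For each cost channel, the Schur test bounds the $\ell_2$ operator norm of $K$ by $1+O(\alpha)$. To bound the remainders, use $\sum_l|I_l|4^{-l}\le2X$ and Minkowski's inequality. Summing over channels gives
$$\Big(\sum_{j<J}n_j\ell(\tilde z_j)\Big)^{1/2}\le(1+O(\alpha))\sqrt V+O(\sqrt X2^{-L})\sum_s\sqrt{\ell(z_s)}\le(1+O(\alpha))\sqrt V,$$
where the last step uses (4.2) and (4.3).

Finally, $\chi_{t_J}=\varphi_{L'}$. Its support has length $O(2^{-L})$, and the calculation leading to (4.7) gives $|e_J|=O(1)$ there. By (4.5), $\|\tilde x_J\|=O(2^{-L}S)$. Use the last $d_x$ unit steps to steer $\tilde x_J$ to zero as in Assumption 2.2. By (4.2) and (4.3), these stages lie in $O(\alpha)\mathcal K$ and cost $O(\alpha^2)V$.

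A large $c_1$ now gives the required plan. ∎

The dependence on the horizon is optimal for long-step MPC up to the power of the logarithm.

**Example 4.4.** Take $x_{t+1}=x_t+u_t$ with $|u|\le1$, $|x|\le T$ and $\ell=x^2+u^2$. Then $V_T(y)\le4y^3$ for $1\le y\le T$. Suppose a grid satisfies $\widehat V(x)\le V_T(2x)$ for all $x$.

Whenever $x=2t_j+1\le T/2$, every feasible plan from $x$ has $x_j\ge x/2$. Hence $j<N$ and $n_jx^2/4\le32x^3$, which gives $2t_{j+1}+1\le257(2t_j+1)$. Therefore $N\ge\log_{257}(T/2)$.

### 4.3 Imitation Guarantees for Long-Step MPC

Throughout this subsection, the hypotheses of Theorem 4.3 are in force. Apply the theorem at $(1+\epsilon)x$ and divide the resulting plan by $1+\epsilon$. Whenever $V_T((1+\epsilon)^2x)<\infty$, this gives a plan from $x$ with
$$\gamma(z_j)\le\frac1{1+\epsilon},\qquad\sum_jn_j\ell(z_j)\le\frac{V_T((1+\epsilon)^2x)}{(1+\epsilon)^2}. \tag{4.10}$$
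We first use this margin to compress the recentered barrier expert of [2, 18], from $n_cT$ logarithmic terms to $n_cN$.

**Corollary 4.5.** Let $\pi^\eta$ be the policy of Lemma 4.2, on the grid of Theorem 4.3, for
$$h(z)=\eta\sum_i\big[-\log(1-g_i^\top z)-g_i^\top z\big].$$
If $0<\eta\le\epsilon^3/(n_c\Gamma^3)$, then $J^{\pi^\eta}(x)\le V_T((1+\epsilon)^2x)$ for all $x$.

*Proof.* For $s\le1/(1+\epsilon)$, Taylor's theorem gives $-\log(1-s)-s\le2s^2/\epsilon^2$. So $h\le2\epsilon\ell$ along the plan (4.10), and Lemma 4.2 applies. ∎

We next show that a small network suffices, with a guarantee for every initial state rather than on average.

**Theorem 4.6.** Suppose also that $A$, $B$, the channels and the $g_i$ are rational, with total bit length $b$. There is a ReLU network $\widehat\pi$ of size
$$\operatorname{poly}\big(b,\ \Lambda,\ \rho,\ 1/\epsilon,\ \log(T\Gamma)\big)$$
such that $J^{\widehat\pi}(x)\le V_T((1+\epsilon)x)$ for all $x$.

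*Proof.* Since $V_T(sx)$ is nondecreasing in $s\ge0$, it suffices to prove the bound with $(1+\epsilon)^2$ in place of $1+\epsilon$. We may also take $1/\epsilon$ and $\Gamma$ to be integers. Call a number *moderate* if it is bounded by a fixed polynomial in $d,T,\Gamma,1/\epsilon$.

**A softened expert.** Apply Lemma 4.2 to
$$f(z)=\ell(z)+\frac{4\bar V}{\epsilon^2}\Big(\gamma(z)-\frac1{1+\epsilon}\Big)_+^2,$$
obtaining $U$ and $\pi$. Note that $f(z)>\bar V$ whenever $z\notin\mathcal K$.

The grid begins with at least $d_x$ unit steps, so Assumption 2.2 bounds $U(x)$ by a moderate multiple of $\|x\|^2$. Also $U(x)\ge\|(x,\pi(x))\|^2/\Gamma$. Thus $\{U\le\bar V\}$ lies in a cube of moderate size. By convexity, $U$ and $f$ have moderate Lipschitz constants on sets of moderate radius.

Averaging the optimal plans from $x$ and $x'$ gives
$$\frac{\|\pi(x)-\pi(x')\|^2}{4\Gamma}\le\frac{U(x)+U(x')}2-U\Big(\frac{x+x'}2\Big).$$
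So $\pi$ is $\frac12$-Hölder on such sets, with a moderate constant.

Let $K_0x$ be the first optimal input when $f$ is replaced by $\ell$. The corresponding plan costs at most $\Gamma^3\|x\|^2$, so it has $\gamma(z_j)\le\Gamma^3\|x\|$. It incurs no penalty when $\|x\|_1\le r:=1/(2\Gamma^3)$. Hence $\pi(x)=K_0x$ for those states.

**The network.** Computing $\pi$ at a rational point is a convex quadratic program, which can be solved exactly in time polynomial in its bit length [19]. Lemma B.1 therefore gives a network that approximates $\pi(x)-K_0x$ on the cube, within $\sigma$ in each coordinate. Its size is polynomial in $b$, $N$ and $\log(T\Gamma/(\epsilon\sigma))$.

Clip each output to the interval with endpoints $\pm D(\|x\|_1-r/2)_+$. For a moderate $D$, this interval contains the true value throughout the cube, so clipping does not increase the error. Add $K_0x$ to obtain $\widehat\pi$. The error is zero when $\|x\|_1\le r/2$.

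**The closed loop.** When $\|x\|_1>r/2$, we have $f(x,u)\ge r^2/(4d\Gamma)$ for every $u$. Choose a moderate $1/\sigma$ so that replacing $\pi$ by $\widehat\pi$ changes the left side of the inequality in Lemma 4.2 by at most $\epsilon r^2/(8d\Gamma)$. Since $1-\epsilon/2\ge(1+\epsilon)^{-2}$, we obtain on the whole cube
$$(1+\epsilon)^{-2}f(x,\widehat\pi(x))+U(Ax+B\widehat\pi(x))\le U(x).$$
In particular, $\{U\le\bar V\}$ is invariant. If $V_T((1+\epsilon)^2x)$ is finite, then (4.10) and summation along the closed loop $\widehat z$ give
$$\sum_tf(\widehat z_t)\le(1+\epsilon)^2U(x)\le V_T((1+\epsilon)^2x)\le\bar V.$$
A single constraint violation would exceed this total, so none occurs. ∎

Finally, these cost bounds imply that the small controllers follow the expert's trajectory.

**Corollary 4.7.** Let $\widehat z$ be the closed-loop trajectory of $\pi_{\rm ls}$, or of the network in Theorem 4.6, from $x$. Let $z^{\rm mpc}$ be that of $\pi_{\rm mpc}$. If $V_T((1+s)x)<\infty$ for some $s\ge\epsilon$, then
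$$\sum_{t\ge0}\ell(\widehat z_t-z_t^{\rm mpc})\le\frac{2\epsilon}{s}V_T((1+s)x)+4\big(V_T(x)-V_\infty(x)\big).$$
Moreover, for any $x$ with $T-d_x>\Gamma^5V_\infty(x)$, we have $V_T(x)-V_\infty(x)\le\Gamma^4V_\infty(x)/(T-d_x)$.

*Proof.* The midpoint of the two trajectories is feasible, so it costs at least $V_\infty(x)$. By the parallelogram law, the left side is at most $2V_T((1+\epsilon)x)+2V_T(x)-4V_\infty(x)$. Convexity gives $V_T((1+\epsilon)x)\le V_T(x)+\frac\epsilon sV_T((1+s)x)$, which proves the first claim.

For the second, take a feasible trajectory of cost $V<(T-d_x)/\Gamma^5$. At some time $t<T-d_x$ it has $\|x_t\|^2\le\Gamma V/(T-d_x)$. Steering this state to zero in $d_x$ steps stays in $\mathcal B(1/\Gamma)\subseteq\mathcal K$ and costs at most $\Gamma^4V/(T-d_x)$. Now let $V$ decrease to $V_\infty(x)$. ∎

Since $T$ enters the size only through its logarithm, we can afford to make this last term negligible. The small controllers then compete with the infinite-horizon constrained regulator.

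## 5 Discussion

For damped plants, a long horizon does not force a large controller. A quadratic program with polylogarithmically many stages, or a network of comparable size, satisfies the constraints exactly and matches the cost of MPC up to a dilation of the initial state by $1+\epsilon$. For general plants, oscillation obstructs such an approximation of the value function.

The results have limits. The exponents in Theorem 4.3 are far from practical, although Lemma 4.2 makes any coarser grid safe wherever it is feasible. We bound costs and trajectories, but not the pointwise distance to $\pi_{\rm mpc}$. The network is constructed from the model, and we do not claim that training finds it. Proposition 3.1 concerns values, so it does not rule out small controllers that certify none. Extending the upper bound to plants with a bounded number of undamped frequencies, or to robust MPC, remains open.

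## A Technical Results from Fourier Analysis

The first lemma is the only place where Theorem 4.3 uses the damping inequality. It expresses the derivatives of a channel's response through the response itself.

**Lemma A.1.** For each channel $C$ of a $\Lambda$-damped plant, there are $2\pi$-periodic matrix functions $F_k$, $k\ge1$, such that
$$\frac{CZ^{(k)}(e^{\mathrm i\omega})}{k!}=F_k(\omega)\,CZ(e^{\mathrm i\omega})\qquad(0<|\omega|\le\pi).$$
For $0<|\omega_0|\le\pi$, each $F_k$ extends holomorphically to the disc $|\omega-\omega_0|\le|\omega_0|/(64\Lambda)$, and $\|F_k\|\le(32\Lambda/|\omega_0|)^k$ there.

*Proof.* Let $W=CZ$, $\lambda_0=e^{\mathrm i\omega_0}$ and $h=|\lambda_0-1|/\Lambda$, so that $|\omega_0|/(2\Lambda)\le h\le2$.

If $W(\lambda_0)v=0$, damping makes $Wv$ vanish on a disc, and hence identically. So $\ker W(\lambda_0)$ does not depend on $\omega_0$. Restricting to its orthogonal complement, we may assume that $W(\lambda_0)$ has full column rank. (If $W=0$, take $F_k=0$.)

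Write $W$ for $W(e^{\mathrm i\omega})$, and let $W^\sharp(\omega)=W(e^{\mathrm i\bar\omega})^*$, which is holomorphic in $\omega$. Define
$$F_k=\frac{W^{(k)}}{k!}(W^\sharp W)^{-1}W^\sharp.$$
This satisfies the required identity. It is unchanged when $W$ is multiplied on the right by a constant invertible matrix, so we may assume $W(\lambda_0)^*W(\lambda_0)=I$.

Damping now gives $\|W(\mu)\|\le2$ for $|\mu-\lambda_0|\le h$. For $|\mu-\lambda_0|\le h/16$, Cauchy's estimates give
$$\|W(\mu)-W(\lambda_0)\|\le\frac2{15},\qquad\frac{\|W^{(k)}(\mu)\|}{k!}\le2\Big(\frac2h\Big)^k.$$
If $|\omega-\omega_0|\le h/32$, both $e^{\mathrm i\omega}$ and $e^{\mathrm i\bar\omega}$ lie in this range. Then $\|W^\sharp W-I\|\le\frac12$ and $\|W^\sharp\|\le2$. Therefore $\|F_k\|\le8(2/h)^k\le(16/h)^k$. ∎

We also need low-pass filters that equal one near frequency zero and yet are almost averages. The trapezoid construction below is classical [20].

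**Lemma A.2.** Let $0<\alpha\le\frac12$, $H\ge1/\alpha$, and let $L\ge3$ be an integer. There are even $2\pi$-periodic functions $\varphi_0\equiv1,\varphi_1,\varphi_2,\dots$, with values in $[0,1]$, such that:

1. On $[-\pi,\pi]$, $\varphi_l=1$ for $|\omega|\le\alpha2^{-l-1}$ and $\varphi_l=0$ for $|\omega|>4\cdot2^{-l}$.
2. $\sum_s\check\varphi_l(s)=1$ and $\sum_s|\check\varphi_l(s)|\le1+\alpha$.
3. Let $\phi$ be $\varphi_l$, $\varphi_{l+1}$ or their difference. Let $G$ be a periodic matrix function that is holomorphic, with norm at most $a$, on the disc of radius $2^{-l}/(256H)$ about each point of the support of $\phi$. Then $\|(\phi G)^\vee(s)\|=O(aE_l(s))$, where, for an absolute constant $c_0$,
$$E_l(s)=2^{-l}\min\Big\{1,\ \Big(\frac{c_0H2^l}{|s|}\Big)^3,\ \Big(\frac{c_0LH2^l}{|s|}\Big)^L\Big\}.$$

Moreover,
$$\sum_sE_l(s)=O(H),\qquad\sum_s|s|E_l(s)=O(H^22^l). \tag{A.1}$$

*Proof.* Let $\nu$ be the convolution of three centered uniform densities of width $\alpha/6$ and $L$ of width $\alpha/(2L)$. It is supported in $[-\alpha/2,\alpha/2]$. Set
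$$\varphi=\tfrac12\,\mathbf 1_{[-1,1]}*\mathbf 1_{[-1-\alpha,1+\alpha]}*\nu,$$
and let $\varphi_l(\omega)=\varphi(2^l\omega)$ on $[-\pi,\pi]$ for $l\ge1$. The first claim is immediate.

For the second, the sum equals $\varphi_l(0)=1$. Convolution with a probability density does not enlarge Fourier coefficients. Cauchy–Schwarz and Parseval's identity, applied to the two rescaled indicators, then give $\sum_s|\check\varphi_l(s)|\le\sqrt{1+\alpha}$.

For the third, place each derivative on a different uniform density. This gives $|\varphi^{(k)}|\le(12/\alpha)^k$ for $k\le3$ and $|\varphi^{(k)}|\le(4L/\alpha)^k$ for $k\le L$. Cauchy's estimates give $\|G^{(k)}\|\le a\,k!\,(256H2^l)^k$ on the support of $\phi$.

By Leibniz's rule, the derivatives of $\phi G$ of orders $3$ and $L$ are at most $O(a)(c_0H2^l)^3$ and $O(a)(c_0LH2^l)^L$. Its support in one period has length at most $8\cdot2^{-l}$. Integrating by parts $0$, $3$ or $L$ times proves the claim. Summing the first two bounds in the definition of $E_l$ gives (A.1). ∎

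## B A Technical Result on Network Approximation

The last lemma combines standard bit extraction with the median device of [21].

**Lemma B.1.** Let $F:\mathbb R^{p}\to\mathbb R^{q}$, $R\ge1$ and $0<h\le\frac12$. Suppose that, on $[-R-1,R+1]^p$:

1. $\|F(x)-F(x')\|_\infty\le\sigma/2$ whenever $\|x-x'\|_\infty\le h$.
2. A Boolean circuit of size $s$ computes $F$ within $\sigma/2$ in each coordinate at the points of $h\mathbb Z^p$.

Then a ReLU network of size $\operatorname{poly}(p,q,s,\log(R/h))$ approximates $F$ on $[-R,R]^p$ within $\sigma$ in each coordinate.

*Proof.* Let $k=2p+1$. For each $i=0,\dots,k-1$, compute the binary digits of $\lfloor x/h+(i/k)\mathbf 1\rfloor$, after an integer translation that makes all coordinates nonnegative. Extract the digits from the most significant one down, replacing each comparison $y\ge a$ by $\min\{1,(k(y-a)+1)_+\}$.

The digits are exact unless some coordinate has fractional part in $(1-1/k,1)$. Each coordinate spoils at most one index $i$, so at least $p+1$ indices give exact digits.

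Feed each set of digits to a copy of the circuit, whose gates ReLUs simulate exactly on Boolean inputs. At least $p+1$ of the $2p+1$ outputs are then within $\sigma$ of $F(x)$ in every coordinate. So is their coordinatewise median, which a sorting network of minima and maxima computes. ∎
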